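# The Reward Hypothesis for Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bowling et al. (2023) axiomatize reward on finite histories, and then rank policies by which one eventually stays ahead in expected cumulative reward. We ask which rankings of policies arise in this way. We give necessary and sufficient axioms for complete rankings, and for incomplete ones that can be decided in the limit. A reward that compares all policies is always lexicographic in continuous utilities, and has a deterministic optimal policy. Moreover, every semialgebraic preorder on finitely many discounted objectives that satisfies Independence is expressed, up to ties, by one scalar Markov reward from a finite-state designer who can toss coins.

## 1. Introduction

Sutton's *reward hypothesis* holds that any goal can be understood as maximizing the expected sum of a scalar signal (Sutton, 2004). A standard objection is that goals with several objectives need more than one number.

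Skalse & Abate (2023) support this objection by showing that a discounted Markov reward can combine several objectives only as a weighted sum. Subramani et al. (2024) place lexicographic goals beyond every formalism that gives each policy a real value. Shakerinava et al. (2025) axiomatize such goals and arrive at vector rewards.

Bowling et al. (2023) formalize the hypothesis in two steps. They first prove that a preference on distributions over *finite histories* has a Markov reward exactly when it satisfies the von Neumann–Morgenstern (vNM) axioms and Temporal $\gamma$-Indifference. They then prefer one *policy* to another when it is preferred at all sufficiently long horizons. The result is sometimes summarized as an axiomatization of preferences over policies (Abel & Ho, 2026). The second step, however, preserves neither Completeness nor Continuity.

This paper asks which preferences over policies the two steps produce. We introduce two axioms that replace Continuity and give an exact answer for complete goals and for a broad class of incomplete ones. We then show that a bounded designer can express lexicographic, Pareto and far more general multi-objective goals with a single reward.

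## 2. The Reward Hypothesis for Policies

### 2.1. Goals as Preferences over Laws

Let $\mathcal O$ and $\mathcal A$ be finite sets of observations and actions, and let $\mathcal T=\mathcal O\times\mathcal A$ be the set of transitions. A *law* is a probability measure $\mu$ on infinite histories $h\in\mathcal T^\infty$. We write $h_n$ for the first $n$ transitions and $\mu_n$ for their distribution. Laws converge when each of these marginals converges, which makes the set of laws compact and metrizable.

**Assumption 1 (Policy Goals).** *A goal is a binary relation $\succsim$ on a nonempty compact convex set $K$ of laws.*

We write $\mu\sim\nu$ when $\mu\succsim\nu$ and $\nu\succsim\mu$. If $K$ contains all laws, the goal and its reward apply to every environment at once.

We may instead take the set $K_e$ of laws induced by history-dependent policies in one environment $e$. This set is compact and convex, since it is defined by the linear equations $\mu(ho)=e(o\mid h)\mu(h)$ for finite histories $h$. A solution is induced by the policy $\pi(a\mid ho)=\mu(hoa)/\mu(ho)$.

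### 2.2. Eventually Larger Sums

We work in the objective-goals setting of Bowling et al., where a designer supplies rewards that are already discounted. Until Section 5 the designer may remember everything.

**Assumption 2 (Cumulative Reward).** *A reward is a real function $\rho$ on nonempty finite histories. Let*
$$V_n(\mu)=E_\mu\Big[\sum_{i=1}^n\rho(h_i)\Big].$$
*Then $\mu\succsim_\rho\nu$ if and only if $V_n(\mu)\ge V_n(\nu)$ for all large $n$.*

**Assumption 3 (Expressing a Goal).** *A reward **expresses** $\succsim$ if $\succsim_\rho$ equals $\succsim$. It expresses $\succsim$ **up to ties** if the two relations agree on all pairs with $\mu\not\sim\nu$.*

Every such reward is Markov in the designer's observation $h_n$. The preference it defines on the designer's finite histories therefore satisfies all five axioms of Bowling et al. They also use a strict-inequality form of Assumption 2. The rewards in our existence theorems are eventually strictly larger on every strictly preferred law, so they serve that form too.

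## 3. Rationality Axioms

Two classical requirements pass from finite horizons to policies.

**Axiom 1 (Preorder).** *The relation $\succsim$ is reflexive and transitive.*

**Axiom 2 (Independence).** *For all $\mu,\nu,\xi\in K$ and $p\in(0,1)$,*
$$\mu\succsim\nu\iff p\mu+(1-p)\xi\succsim p\nu+(1-p)\xi.$$

The other two do not.

**Example 1.** Let $U_1,U_2$ be expected payoffs determined by the first transition. A designer can arrange that $V_n=U_1+U_2/n$. The resulting order is lexicographic, and in general violates Continuity. The designer can also arrange that $V_n$ alternates between $U_1$ and $U_2$. The result is the Pareto order, which in general violates Completeness.

## 4. Two New Axioms

For each $N$, the pairs with $V_n(\mu)\ge V_n(\nu)$ for all $n\ge N$ form a closed set. This leads to the first new axiom.

**Axiom 3 (Eventual Verifiability).** *The set $\{(\mu,\nu):\mu\succsim\nu\}$ is $F_\sigma$, that is, a countable union of closed sets.*

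Such sets are the ones that can be verified in the limit from increasingly accurate data (Kelly, 1996). We call a goal **eventually decidable** if both this set and its complement are $F_\sigma$. Every finite Boolean combination of closed relations is eventually decidable.

The second axiom concerns indifference. Suppose that $V_n(\mu')=V_n(\nu')$ and that $\mu_n-\nu_n$ is a positive multiple of $\mu'_n-\nu'_n$. Then $V_n$ cannot separate $\mu$ from $\nu$ either. So a pair that is not indifferent should, at some horizon, look unlike every indifferent pair.

**Axiom 4 (Finite Witness).** *If $\mu\not\sim\nu$, there is an $n$ such that, for all $\mu'\sim\nu'$ and $p\in(0,1)$,*
$$p\mu_n+(1-p)\nu'_n\ne p\nu_n+(1-p)\mu'_n.$$

**Example 2.** Rank laws by expected payoff discounted at rate $1/2$. One unit now is better than nothing. One unit now with probability $2^{-n}$ is indifferent to a sure unit delayed by $n$ steps. At horizon $n$ these two comparisons are proportional, so Axiom 4 fails. This is why we also consider expression up to ties: even ordinary discounted value needs it.

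We can now answer our question. Proofs are in the Appendix.

**Theorem 4.1 (Policy Reward Theorem).** *Let a goal be complete or eventually decidable. Some reward expresses it if and only if it satisfies Axioms 1–4. If it satisfies Axioms 1–3, some reward expresses it up to ties.*

Complete goals have an explicit form. The *lexicographic order* of a well-ordered family of utilities ranks two laws by the first utility on which they differ. It is indifferent between them if there is none.

**Theorem 4.2 (Complete Goals).** *A goal is complete and satisfies Axioms 1–3 if and only if it is the lexicographic order of continuous affine utilities $U_\alpha:K\to\mathbb R$, $\alpha<\kappa$, for a countable ordinal $\kappa$. Every such goal is eventually decidable.*

Assumption 2 places no bound on the reward and does not require $V_n$ to converge. Yet a reward that can compare every pair of laws must be continuous at every level of priority. The hierarchy may have any countable length: let $U_\alpha$ be the probability that a fixed transition first occurs at time $k(\alpha)$, for an injection $k:\kappa\to\mathbb N$. These utilities have finite horizons, so their order satisfies Axiom 4.

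Eventual comparison is known to lack optimal policies even in small MDPs (see Jonsson, 2017). Theorem 4.2 shows that incomparability is the only possible cause.

**Corollary 4.3.** *If a reward compares every two policies in an environment, then some deterministic policy is weakly preferred to all policies.*

## 5. Bounded Designers

A **finite designer** has finitely many states and a fixed initial state $s_0$. After transition $t_n$, it draws $s_n$ from a distribution depending on $(s_{n-1},t_n)$. It has a Markov reward $r$ and a discount $\gamma$ on the finite set of observations $\bar o_n=(s_{n-1},t_n,s_n)$, and
$$V_n=E\Big[\sum_{i=1}^n\Big(\prod_{j<i}\gamma(\bar o_j)\Big)r(\bar o_i)\Big].$$
This is a reward machine (Toro Icarte et al., 2022) with random transitions. As in Bowling et al., policies and environments depend only on observations and actions. They do not condition on the designer's state or payments. Averaging over the designer's randomness gives a reward in the sense of Assumption 2.

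Fix $d$ objectives, with rewards $r_j:\mathcal T\to\mathbb R$ and discounts $\gamma_j:\mathcal T\to[0,1)$. Let $J_n(\mu)\in\mathbb R^d$ list their expected $n$-step returns, and let $J=\lim_nJ_n$. A goal is **semialgebraic** if $\mu\succsim\nu$ is defined by a finite Boolean combination of polynomial inequalities in $J(\mu)$ and $J(\nu)$.

Examples include lexicographic orders, Pareto orders, and unanimity over an ellipsoid of weights. They also include any of these used to break the ties of another.

**Theorem 5.1 (Finite Designer Theorem).** *Every semialgebraic goal satisfying Axioms 1 and 2 is expressed up to ties by a finite designer. The designer's discount may be any prescribed constant in $(0,1]$.*

**Example 3.** For two objectives with a common constant discount $\gamma$, the designer can pay the second as a loan. Fix $\beta\in(\gamma,1)$, use no discounting, and toss a fair coin.

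- On heads, pay $r_1(t_i)$ at one geometric time $i$, which has probability $(1-\gamma)\gamma^{i-1}$.
- On tails, pay $r_2(t_i)$ at one geometric time $i$, which has probability $(1-\beta\gamma)(\beta\gamma)^{i-1}$. At each later step, reclaim the payment with probability $1-\beta$ if it is still outstanding.

Then
$$V_n=\tfrac12(1-\gamma)J^1_n+\tfrac12(1-\beta\gamma)\beta^{n-1}J^2_n.$$
If two laws differ in $J^1$, the first term decides. Otherwise their first terms differ by $O(\gamma^n)$, and any difference in $J^2$ decides.

Randomness is essential. Without it only weighted sums remain, even with transition-dependent discounts.

**Proposition 5.2.** *Take one observation, actions $0,\dots,d$, all laws, $r_j(a)=\mathbf 1\{a=j\}$ and $\gamma_j=1/2$. Let $\mu\succsim\nu$ mean $J(\mu)-J(\nu)\in\Gamma$, for a convex cone $\Gamma$ containing $0$. If a deterministic finite designer expresses this goal up to ties, then $\Gamma=\{z:\langle w,z\rangle\ge0\}$ for some $w$.*

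## 6. History and Related Work

### 6.1. Utility Theory without Completeness or Continuity

Hausner (1954) obtains lexicographic utilities by dropping Continuity, and Russell (2020) obtains ordinal-indexed ones from an infinitary Independence axiom. Harrington et al. (1988) embed Borel linear orders in lexicographic orders of countable length. Theorem 4.2 derives a countable well-ordered family whose members are both affine and continuous.

Dubra et al. (2004) represent closed preorders satisfying Independence by sets of utilities. Hara et al. (2019) dispense with continuity by using sets of such sets. Theorem 4.1 needs a single sequence of finite-horizon utilities, of which each preferred pair violates only finitely many. The vanishing weights of Example 1 are a standard device, used for instance by Blume et al. (1991). Lemma A.2 is a case of the measure-convexity results of Dostál et al. (2006); we include a proof.

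### 6.2. Overtaking and the Expressivity of Reward

Assumption 2 is a form of the overtaking criterion of von Weizsäcker (1965). Brock (1970) and Jonsson (2017) axiomatize overtaking criteria for given streams, whereas here the reward is the unknown. The impossibility results in Section 1 give each policy one real value, so they are consistent with Theorem 5.1. Proposition 5.2 carries the weighted-sum conclusion of Skalse & Abate over to deterministic reward machines under eventual comparison.

The proof of Theorem 5.1 uses Turakainen's (1969) idea of simulating signed matrices by a probabilistic automaton, and the telescoping rewards of Ng et al. (1999). Its main step concerns linear recurrences. The initial conditions that make a recurrence eventually positive form a convex cone (Braverman, 2006), and Ouaknine & Worrell (2014) encode Diophantine approximation in positivity problems. Lemma C.1 proves a converse to the convexity statement: up to ties, every semialgebraic convex cone arises from a linear family of recurrence sequences.

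## 7. Challenges to the Reward Hypothesis

### 7.1. Multiple Objectives

By Theorem 5.1, strict priorities and incomparable objectives do not by themselves refute the hypothesis as formalized by Bowling et al. Violations of Independence do, because each $V_n$ is affine. No designer can express a constrained or risk-sensitive goal whose preferences reverse under mixing.

### 7.2. Safety First

There is a second obstacle, which finite histories do not reveal.

**Proposition 7.1.** *Let $U_1,U_2$ be bounded affine utilities on $K$, where $U_2$ is not a function of $U_1$. If some reward expresses their lexicographic order up to ties, then $U_1$ is continuous.*

In the spirit of the Safety First axiom of Shakerinava et al. (2025), let $U_1$ be the probability of never causing harm. Suppose the agent can stay safe forever, but can also choose to cause harm at any time. Postponing the harm shows that $U_1$ is discontinuous.

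A penalty at the first harm expresses $U_1$ alone up to ties. Once any nontrivial second objective is added, no reward does, whatever its memory. If harm is discounted instead, Example 3 applies. The obstacle is therefore the discontinuity of the first priority.

## 8. Conclusion

For complete or eventually decidable goals over policies, the reward hypothesis holds exactly under Axioms 1–4. For semialgebraic multi-objective goals, up to ties, Axioms 1 and 2 and a finite designer suffice.

Two limits remain. We do not characterize goals that are neither complete nor eventually decidable. For these, Axioms 1–3 are necessary, and Appendix E shows that Axioms 1–4 are not sufficient. Also, our finite designers encode preferences in differences that vanish with the horizon. Eventual comparison counts such differences, but we make no claim that an agent could learn from them.

## A. Proof of the Policy Reward Theorem

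Let $B=K-K$ and $X=\operatorname{span}B=\bigcup_k kB$. Let $F$ be the space of functions of finitely many transitions, and write $f(v)=\int f\,dv$. Give $X$ the weakest topology making these functionals continuous. It is locally convex and metrizable, and every continuous linear functional comes from $F$. The set $B$ is compact, convex and symmetric.

A reward defines $f_n(h)=\sum_{i\le n}\rho(h_i)$. Then $\mu\succsim_\rho\nu$ exactly when $\mu-\nu$ lies in the $\sigma$-compact cone
$$C_\rho=\{v\in X:f_n(v)\ge0\text{ for all large }n\}.$$

Conversely, any sequence in $F$ gives a reward with the same cone. Prefix finitely many zeros and repeat each term finitely often, so that the $n$th term depends only on $h_n$. Then put $\rho(h_n)=f_n(h)-f_{n-1}(h)$, with $f_0=0$.

Under Axioms 1 and 2, Lemma A.1 gives a convex cone $C$ with $\mu\succsim\nu\iff\mu-\nu\in C$. We write
$$L=C\cap(-C),\qquad P=C\setminus L.$$
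Here $L$ is a subspace, and $P$ is closed under sums and positive multiples.

**Proof of Theorem 4.1.** Every $\succsim_\rho$ satisfies Axioms 1–3, so we may assume these throughout. By Theorem 4.2, whose proof does not use the present theorem, the goal is eventually decidable in either case.

The sets $C\cap B$ and $B\setminus C$ are continuous images of $\sigma$-compact sets, and so are $\sigma$-compact. Hence $C\cap B$, $P\cap B$ and $L\cap B$ are each both $F_\sigma$ and $G_\delta$ in $B$.

The horizon-$n$ marginals of elements of $L$ form a finite-dimensional space $L_n$. The closure of $L$ is therefore $\{v:v_n\in L_n\text{ for all }n\}$. Thus Axiom 4 says exactly that $L$ is closed.

*Necessity of Axiom 4.* Suppose $C=C_\rho$. Then $L$ is the union of the closed subspaces $Z_N=\bigcap_{n\ge N}\ker f_n$. The $G_\delta$ set $L\cap B$ is a Baire space, so some $Z_N$ contains a relative neighborhood of a point $v_0\in L\cap B$. For any $v\in L\cap B$ and small $t>0$, we have $(1-t)v_0+tv\in Z_N$, and hence $v\in Z_N$. So $L=Z_N$ is closed.

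*Sufficiency.* Let $Z=L$ if Axiom 4 holds, and $Z=\{0\}$ otherwise. If $C=X$, use the zero reward. Otherwise choose nonempty compact sets $Y_m$ increasing to $B\setminus C$. By Lemma A.2, we can also choose compact *convex* sets $P_m$ increasing to $P\cap B$.

For $y\in Y_m$, the compact convex set $\operatorname{conv}(P_m\cup\{-y\})$ misses $L$. Indeed, suppose $\lambda p-(1-\lambda)y\in L$ with $p\in P_m$. If $\lambda=1$ then $p\in L$, and if $\lambda<1$ then $y\in C$. Both are impossible.

Separate this set from the closed subspace $Z$. We obtain $f\in F$ that vanishes on $Z$, is positive on $P_m$, and is negative at $y$. By compactness, there is a finite list of such functions with at least one negative at each point of $Y_m$.

Concatenate these lists over $m$ into a sequence $(f_n)$. For $v\in B$:

- if $v\in P$, then $f_n(v)>0$ for all large $n$;
- if $v\notin C$, then $f_n(v)<0$ infinitely often;
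- if $v\in Z$, then $f_n(v)=0$ for all $n$.

The corresponding reward expresses the goal up to ties, and does so exactly when $Z=L$ was chosen. ∎

**Lemma A.1.** *Under Axioms 1 and 2, $C=\{\lambda(\mu-\nu):\lambda\ge0,\ \mu\succsim\nu\}$ is a convex cone, and $\mu\succsim\nu$ if and only if $\mu-\nu\in C$.*

**Proof.** This is standard. If $\mu\succsim\nu$ and $\mu'\succsim\nu'$, then
$$p\mu+(1-p)\mu'\succsim p\nu+(1-p)\mu'\succsim p\nu+(1-p)\nu',$$
so $C$ is closed under sums.

Now suppose $\mu'-\nu'=\lambda(\mu-\nu)$ with $\mu\succsim\nu$. If $\lambda=0$, reflexivity gives $\mu'\succsim\nu'$. Otherwise, for $p=\lambda/(1+\lambda)$,
$$p\nu+(1-p)\mu'=p\mu+(1-p)\nu'\succsim p\nu+(1-p)\nu',$$
and Independence gives $\mu'\succsim\nu'$. ∎

**Lemma A.2.** *If $P\cap B$ is both $F_\sigma$ and $G_\delta$, it contains the closed convex hull of each of its compact subsets.*

**Proof.** A point $x$ of the hull is the barycenter of a probability measure $\lambda$ on the compact subset. Consider the complete metric space $I=\{g\in L^1(\lambda):0\le g\le1\}$ and the continuous map
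$$b:I\to B,\qquad b(g)=\int g(v)\,v\,d\lambda(v).$$
Call $g$ *good* if $b(g)\in P$. Good functions are nonzero and form a $G_\delta$ set.

First, every nonzero $g\in I$ dominates a good function. Let $A$ be the support of $g\lambda$, and let $D$ be its closed convex hull. The set $P\cap D$ contains $\operatorname{conv}A$, so it is a dense $G_\delta$ in $D$. It is also $F_\sigma$, so by Baire's theorem it has interior in $D$.

The barycenters of probability measures $\phi g\lambda$, with $\phi\ge0$ bounded, form a convex subset of $D$. They approximate every point of $A$, by taking $\phi$ to be a normalized indicator of a small neighborhood. They are therefore dense in $D$, and one of them lies in $P$. For that $\phi$, the function $\phi g/\|\phi\|_\infty\le g$ is good.

Second, good functions are dense. Given $g\ne0$, successively choose good $g_j\le g-\sum_{i<j}g_i$ whose integral is at least half the supremum possible. Stop if the remainder is zero. A nonzero limiting remainder would dominate a good function available at every stage, contradicting $\int g_j\,d\lambda\to0$. So the partial sums, which are good, converge to $g$.

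The good functions are thus a dense $G_\delta$, and so is their image under $g\mapsto1-g$. Choose $g$ in both sets. Then $x=b(g)+b(1-g)\in P$. ∎

## B. Proofs for Complete Goals

Give $X$ the norm whose unit ball is $B$. Topological words without the prefix "norm" keep their meaning from Appendix A. Let $E$ be the space of linear functionals that are continuous on $B$.

Since $B$ is compact, the Dixmier–Ng theorem (Ng, 1971) identifies $X$ with the Banach dual of $E$. The weak* topology agrees with ours on $B$. By the Krein–Šmulian theorem, a subspace $W$ is weak* closed exactly when $W\cap B$ is closed.

**Proof of Theorem 4.2.** A lexicographic order of the stated kind is complete and satisfies Axioms 1 and 2. Its indifference relation is closed. Its strict part is the countable union of the $F_\sigma$ sets
$$\{(\mu,\nu):U_\beta(\mu)=U_\beta(\nu)\text{ for all }\beta<\alpha,\ \ U_\alpha(\mu)>U_\alpha(\nu)\}.$$
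It is therefore eventually decidable, and in particular satisfies Axiom 3.

Conversely, assume Completeness and Axioms 1–3. Then $C$ is $\sigma$-compact and $C\cup(-C)=X$. By Baire's theorem, $C$ meets every norm-closed subspace in a norm-nonmeager subset of it.

Let $W$ be a weak* closed subspace not contained in $L$. The cone $C\cap W$ is a nonmeager countable union of norm-closed sets, so it has norm interior in $W$. It is not all of $W$. By separation, some nonzero norm-continuous functional $u$ on $W$ is nonnegative on $C\cap W$. Completeness then gives
$$v\in W,\quad u(v)>0\quad\Longrightarrow\quad v\in P.\tag{1}$$
Since $C$ is also nonmeager in $\ker u$, Lemma B.1 extends $u$ to an element of $E$.

Start from $W_0=X$. While $W_\alpha\not\subseteq L$, choose $u_\alpha\in E$ in this way and put $W_{\alpha+1}=W_\alpha\cap\ker u_\alpha$. Take intersections at limit ordinals. The sets $W_\alpha\cap B$ are strictly decreasing closed subsets of a compact metric space. The process therefore stops at a countable $\kappa$, with $W_\kappa\subseteq L$.

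If every $u_\alpha(v)$ vanishes, then $v\in L$. Otherwise let $\alpha$ be least with $u_\alpha(v)\ne0$. Then $v\in W_\alpha$, and (1) places $v$ in $P$ or $-P$ according to the sign. So $U_\alpha(\mu)=u_\alpha(\mu-\xi)$, for any fixed $\xi\in K$, gives the representation. ∎

**Lemma B.1 (Automatic Continuity).** *Let $W$ be a weak\* closed subspace, and let $u$ be a norm-continuous linear functional on $W$. Let $D\subseteq X$ be $\sigma$-compact, with $u\ge0$ on $D\cap W$. If $D\cap\ker u$ is norm-nonmeager in $\ker u$, then $u$ extends to an element of $E$.*

**Proof.** Let $Z=\ker u$. Compact sets are norm-closed, so some compact $A\subseteq D$ contains $z+\varepsilon(Z\cap B)$, for some $z\in Z$ and $\varepsilon>0$.

Let $w$ lie in the closure of $Z\cap B$. Then $w\in W$, and both $z+\varepsilon w$ and $z-\varepsilon w$ lie in $A\cap W$. Thus $\pm u(w)\ge0$, and $w\in Z$. So $Z\cap B$ is closed and $Z$ is weak* closed.

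If $u\ne0$, choose $w_0$ with $u(w_0)=1$. The Hahn–Banach theorem gives an element of $E$ that vanishes on $Z$ and equals $1$ at $w_0$. It extends $u$. ∎

**Proof of Corollary 4.3.** Apply Theorem 4.2 to $\succsim_\rho$ on $K_0=K_e$. Let $K_{\alpha+1}$ be the set of maximizers of $U_\alpha$ on $K_\alpha$, and take intersections at limits. These are nonempty compact faces of $K_e$, and every point of $K_\kappa$ is weakly preferred to every law in $K_e$.

By the Krein–Milman theorem, $K_\kappa$ contains an extreme point of $K_e$. A policy inducing it cannot randomize at a history of positive probability. Otherwise its law would be a proper mixture of the distinct laws obtained by fixing the action there. At other histories we may choose actions deterministically. ∎

**Proof of Proposition 7.1.** The formula $u_i(\mu-\nu)=U_i(\mu)-U_i(\nu)$ defines norm-continuous linear functionals on $X$. Expression up to ties implies that $u_1\ge0$ on $C_\rho$. It also implies that $C_\rho$ contains $\{u_1=0,\ u_2>0\}$, a nonempty norm-open subset of $\ker u_1$. Lemma B.1, with $W=X$ and $D=C_\rho$, gives $u_1\in E$. ∎

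## C. Proof of the Finite Designer Theorem

We use four facts about semialgebraic sets (Bochnak et al., 1998, Chapter 2).

- **(S1)** Sets defined by first-order formulas from semialgebraic sets are semialgebraic.
- **(S2)** A positive semialgebraic function of $s\in(0,1]$ is at least $s^k$ near $0$, for some integer $k\ge1$.
- **(S3)** A closed semialgebraic set is a finite union of sets $\{p_1\ge0,\dots,p_l\ge0\}$, with each $p_i$ a polynomial.
- **(S4)** Let $g,\psi$ be continuous semialgebraic functions on a compact semialgebraic set, with $g=0$ wherever $\psi=0$. Then $|g|^a\le\text{const}\cdot|\psi|$ for some integer $a\ge1$.

**Proof of Theorem 5.1.** We reduce the goal to a cone, track the cone with time-varying weights, and simulate the weights by an automaton.

*The cone.* Extend $J$ and $J_n$ linearly to $X$. The goal is reflexive and depends only on $J$, so $\ker J\subseteq C$. With $\Gamma=J(C)$, it follows that $v\in C\iff J(v)\in\Gamma$.

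Fix a relative interior point $x$ of $J(K)$. A vector $z\in J(X)$ lies in $\Gamma$ exactly when $(x+\varepsilon z,x)$ satisfies the goal's defining formula for all small $\varepsilon>0$. By (S1), $\Gamma$ is a semialgebraic convex cone.

*The weights.* Take $c_n$ from Lemma C.1. For $h\in\mathcal T^n$, let $J(h)$ list its $d$ discounted returns, and set $f(h)=\langle c_n,J(h)\rangle$. The weights grow polynomially, while $J_n-J$ decays exponentially. Hence, for $v\in X$,
$$\int f(h_n)\,dv=\langle c_n,J_n(v)\rangle=\langle c_n,J(v)\rangle+o(1).\tag{2}$$
This is eventually positive if $v\in P$, and infinitely often negative if $v\notin C$.

*The automaton.* Polynomials of bounded degree in $n$, $\cos n\theta_i$ and $\sin n\theta_i$ form a finite-dimensional shift-invariant space. So the coordinates of $c_n$ have the form $c_{n,j}=aR^nb_j$, for a matrix $R$, a row $a\neq0$ and columns $b_j$. Also,
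$$J^j(t_1\cdots t_n)=\begin{pmatrix}1&0\end{pmatrix}N_{j,t_1}\cdots N_{j,t_n}\begin{pmatrix}0\\1\end{pmatrix},\qquad N_{j,t}=\begin{pmatrix}\gamma_j(t)&r_j(t)\\0&1\end{pmatrix}.$$
With $M_t=\bigoplus_jR\otimes N_{j,t}$, we obtain
$$f(t_1\cdots t_n)=\alpha M_{t_1}\cdots M_{t_n}\beta$$
for a nonzero row $\alpha$ and a column $\beta$. After a change of basis, $\alpha$ is the unit row $\mathbf e_1$.

Let $\gamma_0$ be the prescribed discount. Choose $\lambda>0$ so that every row of every $(\lambda/\gamma_0)M_t$ has $\ell^1$ norm at most one. The designer's states are $0$ and the rows $\pm\mathbf e_i$, with $s_0=\alpha$.

From state $s$ and transition $t$, form $w=(\lambda/\gamma_0)sM_t$. Move to $\operatorname{sign}(w_i)\mathbf e_i$ with probability $|w_i|$, and to $0$ with the remaining probability. The next state has mean $w$, so
$$E[\gamma_0^ns_n\mid h]=\lambda^n\alpha M_{t_1}\cdots M_{t_n}.$$
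Pay $r(s,t,s')=s(\lambda M_t-I)\beta$. Then
$$E[\gamma_0^{n-1}r(\bar o_n)\mid h]=\lambda^nf(h_n)-\lambda^{n-1}f(h_{n-1}).$$
Since $f$ vanishes on the empty history, $V_n(\mu)=\lambda^n\int f(h_n)\,d\mu$. The theorem follows from (2). ∎

**Lemma C.1.** *Let $\Gamma\subseteq\mathbb R^d$ be a semialgebraic convex cone containing $0$, and let $Q=\Gamma\setminus(-\Gamma)$. There are angles $\theta_1,\dots,\theta_m$ and vectors $c_n\in\mathbb R^d$, polynomial in $n,\cos n\theta_1,\dots,\cos n\theta_m$, such that:*

*(a) if $z\in Q$, then $\langle c_n,z\rangle\ge1$ for all large $n$;*

*(b) if $y\notin\Gamma$, then $\langle c_n,y\rangle\le-1$ infinitely often.*

**Proof.** The cosines propose weight vectors, and a polynomial tests each proposal. Proposals that fail are overwhelmed by a default vector that satisfies (a).

*Step 1: the default.* The set $Q$ is convex and omits $0$. Put $H_0=\mathbb R^d$. For $i=1,\dots,d$, choose a nonzero $\ell_i\in H_{i-1}$ that is nonnegative on $Q\cap H_{i-1}$, and put $H_i=H_{i-1}\cap\ell_i^\perp$. For $z\in Q$, the first nonzero $\langle\ell_i,z\rangle$ is positive. Thus $\ell(n)=\sum_in^{d+1-i}\ell_i$ satisfies
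$$|\ell(n)|=O(n^d),\qquad \langle\ell(n),z\rangle\to+\infty\quad\text{for }z\in Q.$$

*Step 2: acceptable proposals.* Write $Q$ and $\mathbb R^d\setminus\Gamma$ as finite unions of polynomially defined sets $\{p=0,\ q_i>0\ \forall i\}$. For $0<s\le1$, replace each by $\{p=0,\ q_i\ge s\ \forall i,\ |z|\le1/s\}$. This gives semialgebraic families of compact sets $A_s$ and $Y_s$, which increase to $Q$ and $\mathbb R^d\setminus\Gamma$ as $s\downarrow0$.

For $y\in Y_s$, the compact set $\operatorname{conv}(A_s\cup\{-y\})$ omits $0$. By separation and compactness,
$$g(s)=\min_{y\in Y_s}\ \max_{u\in[-1,1]^d}\ \min_{z\in A_s\cup\{-y\}}\langle u,z\rangle$$
is positive, where we set $g(s)=1$ if $Y_s$ is empty. By (S1) and (S2), $g(s)\ge s^k$ for small $s$. Define the nonempty compact semialgebraic set
$$G=\{(s,u)\in[0,1]\times[-1,1]^d:\ \langle u,z\rangle\ge s^k\text{ for all }s'\in(s,1]\text{ and }z\in A_{s'}\}.$$
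For each $y\notin\Gamma$ and all small $s>0$,
$$\text{there is }u\text{ with }(s,u)\in G\text{ and }\langle u,y\rangle\le-s^k.\tag{3}$$

*Step 3: the test.* By (S3), $G=\bigcup_j\{p_{j1}\ge0,\dots,p_{jl}\ge0\}$, a finite union. Scale so that each $p_{ji}\le1$ on $[-1,1]^{1+d}$. For $m=1+d+l$, define on $[-1,1]^m$
$$\psi(s,u,w)=\prod_j\sum_i\big(p_{ji}(s,u)-w_i^2\big)^2.$$
The zeros of $\psi$ in this cube project exactly onto $G$. By (S4), there is an integer $a\ge1$ such that, on the cube,
$$\operatorname{dist}((s,u),G)^a\le\text{const}\cdot\psi(s,u,w).\tag{4}$$

*Step 4: the sequence.* Take $\theta$, $\delta$ and $x_n$ from Lemma C.2, and write $x_n=(s_n,u_n,w_n)$. Choose, in order:

- an integer $b\ge2/\delta$, and put $\eta=1/(ab)\le\delta/2$;
- an odd positive integer $D$ with $k/D<\eta$;
- an integer $q\ge(d+1)/\delta$.

Set
$$\Phi_n=n\,\psi(x_n)^b+4(1-ns_n^D)^2,\qquad c_n=n\big(u_n+\Phi_n^q\,\ell(n)\big).$$

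*Proof of (a).* Fix $z\in Q$, say $z\in A_{s'}$. Let $n$ be so large that $\langle\ell(n),z\rangle\ge\|z\|_1+1$. If $\Phi_n\ge1$, then $\langle c_n,z\rangle\ge n$.

If $\Phi_n<1$, then $ns_n^D\in(1/2,3/2)$, so $s_n$ is positive and of order $n^{-1/D}$. By (4), $(s_n,u_n)$ is within $O(n^{-\eta})$ of some $(s,u)\in G$. Since $\eta>1/D$, this $s$ is also of order $n^{-1/D}$, and $s<s'$ for large $n$. Hence
$$\langle c_n,z\rangle\ge n\langle u_n,z\rangle\ge n\big(s^k-O(n^{-\eta})\big).$$
The right side tends to infinity, because $k/D<\eta<1$.

*Proof of (b).* Fix $y\notin\Gamma$. Take a large $N$ from Lemma C.2 and put $s=N^{-1/D}$. Choose $u$ by (3), and lift $(s,u)$ to a zero $x$ of $\psi$ in the cube. Choose $n\in[N,N+\sqrt N]$ with $|x_n-x|=O(N^{-\delta})$.

The polynomial $\psi$ is Lipschitz on the cube, so $n\psi(x_n)^b=O(N^{-1})$. Also,
$$ns_n^D=\big(1+O(N^{-1/2})\big)\big(1+O(N^{1/D-\delta})\big)=1+O(N^{-\delta/2}).$$
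Thus $\Phi_n=O(N^{-\delta})$ and $\Phi_n^q|\ell(n)|=O(N^{-1})$. It follows that
$$\langle c_n,y\rangle\le n\big(-N^{-k/D}+O(N^{-\delta})\big),$$
which tends to $-\infty$ as $N$ grows. ∎

**Lemma C.2.** *For each $m$ there are $\theta\in\mathbb R^m$, $\delta\in(0,1/2]$ and infinitely many $N$ with the following property. Every $x\in[-1,1]^m$ is within $O(N^{-\delta})$ of $x_n=(\cos n\theta_i)_{i\le m}$ for some integer $n\in[N,N+\sqrt N]$. The implied constant depends only on $m$.*

**Proof.** Let $p_1,\dots,p_m$ be the first $m$ primes, with product $\Pi$. Put
$$\theta_i=2\pi\sum_{j\ge1}p_i^{-j!},\qquad \delta=\frac{\log2}{2\log\Pi}.$$
For large $j$, let $q_i=p_i^{j!}$ and $N=(q_1\cdots q_m)^2$, so that $2^{-j!}=N^{-\delta}$. Then $\theta_i/2\pi=a_i/q_i+O(N^{-\delta(j+1)})$, for integers $a_i\equiv1\pmod{p_i}$.

By the Chinese remainder theorem, as $n$ runs through $\sqrt N$ consecutive integers, $(na_i/q_i\bmod1)_i$ visits the whole grid $\prod_i(q_i^{-1}\mathbb Z/\mathbb Z)$. Its spacing is at most $N^{-\delta}$. For $n\le2N$ and $j\ge1/\delta$, replacing $a_i/q_i$ by $\theta_i/2\pi$ moves each point by $O(N^{-\delta})$. The Lipschitz surjection $t\mapsto\cos2\pi t$ onto $[-1,1]$ completes the proof. ∎

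## D. Deterministic Designers

**Proof of Proposition 5.2.** Fix $j$. There are $2^k$ histories in $\{0,j\}^k$. After $k$ steps the designer is in one of finitely many states. Its accumulated discount is a product of $k$ numbers from a fixed finite set, and so takes only polynomially many values.

For large $k$, two distinct histories therefore share both a state and an accumulated discount. Continue both with action $0$ forever. Their difference in $V_n$ is constant for $n\ge k$. Their difference in $J$ is a nonzero multiple of $\mathbf e_j$, since binary expansions of length $k$ are unique.

After scaling, we have $v_j\in X$ with $J(v_j)=\mathbf e_j$ and $V_n(v_j)=w_j$ for all large $n$. Let $\Lambda=\Gamma\cap(-\Gamma)$. Applying expression up to ties to $\sum_jz_jv_j$ gives
$$z\in\Gamma\iff\langle w,z\rangle\ge0\qquad\text{for all }z\notin\Lambda.$$
A vector $z\in w^\perp\setminus\Lambda$ would have $\pm z\in\Gamma$, which is a contradiction. So $w^\perp\subseteq\Lambda$.

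If $\Lambda=\mathbb R^d$, the zero weight vector represents $\Gamma$. Otherwise $\Lambda=w^\perp$, and $\Gamma=\{z:\langle w,z\rangle\ge0\}$. ∎

## E. Additional Comments on Undecidable Goals

Take one observation, actions $\{0,1\}$, and all laws.

*An expressible goal need not be eventually decidable.* Pay one undiscounted unit for each action $1$. Among pairs of deterministic action sequences, both $\succsim_\rho$ and its complement are dense, since any prefixes can be continued to favor either side. By Baire's theorem they cannot both be $G_\delta$.

*Axioms 1–4 do not suffice in general.* Let $C$ consist of $0$ and all finitely supported $v\in X$ that give positive mass to the event that the first action is $1$. This is a convex cone with $L=\{0\}$, so its goal satisfies Axioms 1, 2 and 4. Axiom 3 holds because $\{v\in B:|\operatorname{supp}v|\le k\}$ is closed for each $k$, and the positivity condition is open.

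Suppose a reward expressed this goal up to ties. For each $x\in\{0,1\}^\infty$, the difference of point masses $v_x=\delta_{1x}-\delta_{00\cdots}$ lies in $C_\rho$. So the closed sets
$$\{x:f_n(v_x)\ge0\text{ for all }n\ge N\}$$
cover $\{0,1\}^\infty$. By Baire's theorem, one of them contains a cylinder. Averaging $v_x$ uniformly over that cylinder gives an element of $C_\rho$ with infinite support. It does not lie in $C$, which is a contradiction.
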